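# Closed-Form Bounds within One Iteration on the Convergence of Fixed-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a fixed-point method near its limit is controlled by the recursion $a_{k+1}=\rho a_k+qa_k^2$. Vu and Raich used exponential integrals to bound the number of iterations this recursion needs to reach a given relative accuracy. The excess of their bound over the true number is unbounded on the parameter space. We give elementary upper and lower bounds that differ by at most one iteration, for every rate, every starting point in the region of convergence, and every accuracy. Before rounding, the two bounds differ by less than $\frac23(1-\rho)$, and the coefficients that distinguish them are optimal for each $\rho$. The last iteration of uncertainty cannot be removed: no formula built from arithmetic operations, real exponentials and integrals rounds up to the exact count. We also determine the count to within one iteration for residuals of any order $1+p$, and transfer the bounds to the vector case.

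**Keywords:** fixed-point iterations, non-linear difference equations, iteration complexity, Abel's equation

## 1 Introduction

A common way to study an iterative method is to write it as $\boldsymbol x^{(k+1)}=\mathcal F(\boldsymbol x^{(k)})$ and to expand $\mathcal F$ around a fixed point $\boldsymbol x^*\in\mathbb R^n$. The error $\boldsymbol\delta^{(k)}=\boldsymbol x^{(k)}-\boldsymbol x^*$ then obeys
$$\boldsymbol\delta^{(k+1)}=\boldsymbol T\boldsymbol\delta^{(k)}+\boldsymbol q(\boldsymbol\delta^{(k)}),\tag{1}$$
where $\boldsymbol T$ is the Jacobian at $\boldsymbol x^*$ and $\boldsymbol q$ is a higher-order residual. Polyak [1] showed that the spectral radius of $\boldsymbol T$ governs the local rate of (1). To count iterations, one must also account for the residual. When it is quadratic, taking norms leads to
$$a_{k+1}=\rho a_k+qa_k^2,\qquad a_0>0,\quad 0<\rho<1,\quad q>0.\tag{2}$$
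This sequence decreases to zero exactly when $\tau=qa_0/(1-\rho)<1$. For $0<\epsilon<1$, let $K(\epsilon)$ be the first index $k$ with $a_k\le\epsilon a_0$. Throughout, we write
$$h=1-\rho,\qquad L=\log\frac1\rho,\qquad z(\epsilon)=\log\frac1{\rho+h\tau\epsilon}\in(0,L).$$

The closest earlier result is due to Vu and Raich [2], who applied it to projected gradient descent in [3]. They proved
$$K(\epsilon)\le\overline K(\epsilon)\triangleq\int_0^{\log(1/\epsilon)}\frac{dt}{z(e^{-t})}+b\ \le\ \overline K_2(\epsilon)\triangleq\frac{\log(1/\epsilon)}{L}+c(\rho,\tau),\tag{3}$$
where, with $E_1$ the exponential integral,
$$b=1+\frac1{2\rho}\log\frac L{z(1)},\qquad c(\rho,\tau)=\frac{E_1(z(1))-E_1(L)}{\rho L}+b.$$
For fixed $(\rho,\tau)$, the gap in (3) stays bounded as $\epsilon\to0$. It diverges, however, as $\rho\to0$ and as $\tau\to1$ (see Corollary 1).

Erdogdu and Montanari [4, Lemma B.2] had earlier bounded the same count by cutting the trajectory, at a free threshold, into a quadratic phase and a linear phase. Related iterations have been bounded by fractional linear maps in the theory of branching processes [5], and approximated by series and conjugation [6]. Koenigs' linearization [7] describes the trajectory exactly, but its conjugating function is defined as a limit of the iterates themselves. We know of no earlier closed-form bound on $K(\epsilon)$ whose gap is bounded uniformly in the parameters.

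This letter gives such a bound, with a gap of at most one iteration. We use the classical device of an approximate solution to Abel's equation, that is, a function of the iterate that grows by about one at each step. The integral in (3) is a function of this kind, and the double logarithm in our formula already appears in $b$, with a different coefficient. The new ingredient is an exact integral representation of the one-step error, from which its extreme values can be computed.

## 2 Convergence in the Scalar Case

For a real number $\beta$, define
$$N_\beta(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/\rho)}+\frac1{\log(2-\rho)}\log\frac{z(\epsilon)}{z(1)}-\beta\,\frac{z(\epsilon)-z(1)}{\log(1/\rho)},\tag{4}$$
and set
$$\beta_-=\frac1{\log(2-\rho)}-\frac1{1-\rho},\qquad \beta_+=\frac1{1-\rho}\left(1-\frac{\rho(3-\rho)\log(1/\rho)}{2(2-\rho)\log(2-\rho)}\right).$$
The following is our main result.

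**Theorem 1.** *Consider the sequence (2). For all $\rho,\tau,\epsilon\in(0,1)$,*
$$\lceil N_{\beta_+}(\epsilon)\rceil\le K(\epsilon)\le\lceil N_{\beta_-}(\epsilon)\rceil,\tag{5}$$
*and*
$$0\le N_{\beta_-}(\epsilon)-N_{\beta_+}(\epsilon)\le\beta_+-\beta_-<\tfrac23(1-\rho).\tag{6}$$
*In particular, the two bounds in (5) are equal or consecutive integers. As $\rho\to1$, we have $\beta_+-\beta_-\sim(1-\rho)/12$.*

*Moreover, both coefficients are optimal for each $\rho$. The inequality $K\le\lceil N_\beta\rceil$ holds for all $\tau,\epsilon$ if and only if $\beta\le\beta_-$. The inequality $K\ge\lceil N_\beta\rceil$ holds for all $\tau,\epsilon$ if and only if $\beta\ge\beta_+$.*

The proof is given in Appendix A. The first term of (4) is the count for the linearized recursion. The second accounts for the escape from the unstable fixed point $(1-\rho)/q$, where the derivative of the map is $2-\rho$. As $\rho\to0$, both $N_{\beta_\pm}(\epsilon)$ tend to $\log_2(\log(\epsilon\tau)/\log\tau)$, whose ceiling is the exact count for purely quadratic convergence.

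The bounds (5) give $K(\epsilon)$ exactly unless the interval $[N_{\beta_+},N_{\beta_-})$ contains an integer. For $\rho=0.9$, this interval is shorter than $0.012$ for all $\tau$ and $\epsilon$.

The next statement, proved in Appendix B, compares Theorem 1 with (3).

**Corollary 1.** *(i) For all $\rho,\tau,\epsilon\in(0,1)$,*
$$\overline K_2(\epsilon)\ge\overline K(\epsilon)>\lceil N_{\beta_-}(\epsilon)\rceil+\frac{1-\rho}{3\rho}\log\frac{z(\epsilon)}{z(1)}.\tag{7}$$
*(ii) Let $c^\star=\sup_{0<\epsilon<1}\bigl(K(\epsilon)-\log(1/\epsilon)/L\bigr)$ be the smallest valid overhead. Then $c_{\beta_+}\le c^\star\le c_{\beta_-}$, where*
$$c_\beta=1+\frac1{\log(2-\rho)}\log\frac L{z(1)}-\beta\Bigl(1-\frac{z(1)}L\Bigr).$$
*Thus $c_{\beta_-}$ is a valid overhead, and it exceeds the optimal one by less than $\frac23(1-\rho)$.*

The last term of (7) is positive, and it diverges when $\rho\to0$ or $\tau\to1$ with the other parameters fixed. Some rounded values of the two overheads follow.

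| $(\rho,\tau)$ | $c(\rho,\tau)$ from [2] | $c_{\beta_-}$ |
|---|---|---|
| $(0.9,\ 0.89)$ | 25.1 | 24.2 |
| $(0.1,\ 0.9)$ | 25.0 | 5.55 |
| $(0.01,\ 0.9)$ | 229 | 6.07 |

For $q=0$, the count is exactly $\lceil\log(1/\epsilon)/L\rceil$, so one may ask for an exact formula when $q>0$ too. Call a real function on an interval $(0,\bar\epsilon)$ a *closed form* if it is obtained from real constants and the variable $\epsilon$ by finitely many sums, products, reciprocals of non-vanishing functions, exponentials and antiderivatives. This class is closed under differentiation. Along with any positive member $f$, it therefore contains $\log f$, the real powers of $f$, and $E_1(f)$. In particular, it contains the functions $\overline K$, $\overline K_2$ and $N_\beta$.

**Theorem 2.** *Fix any $\rho,\tau\in(0,1)$. No closed form $Y$ satisfies $K(\epsilon)=\lceil Y(\epsilon)\rceil$ for all sufficiently small $\epsilon$.*

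The proof is given in Appendix C. Within this class, a worst-case gap of one iteration is therefore the best possible.

## 3 Extension to Residuals of Any Order

A Jacobian that is only Hölder continuous gives a residual of order below two, while vanishing second derivatives can give an order above two. Both situations are covered by
$$a_{k+1}=\rho a_k+qa_k^{1+p},\qquad p>0,\qquad \tau=\frac{qa_0^p}{1-\rho}\in(0,1).\tag{8}$$
We define $K(\epsilon)$ as before and extend the notation by
$$z(\epsilon)=\log\frac1{\rho+h\tau\epsilon^p},\qquad M=\log(1+ph).$$
For a continuous function $\beta$ on $(0,L)$, let
$$N_\beta(\epsilon)=\frac{\log(1/\epsilon)}L+\frac1M\log\frac{z(\epsilon)}{z(1)}-\frac1L\int_{z(1)}^{z(\epsilon)}\beta(t)\,dt.\tag{9}$$
This reduces to (4) when $p=1$ and $\beta$ is constant. Finally, put
$$\psi(t)=\frac t{1-e^{-t}},\qquad \nu(t)=\frac{\psi(L)-\psi(L-t)}t.$$

**Theorem 3.** *Consider the sequence (8). Let $\beta\equiv1/p$ if $p\ge1$, and let $\beta(t)=\nu(t)/p+1/4$ if $0<p<1$. Then, for all $\rho,\tau,\epsilon\in(0,1)$,*
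$$\lceil N_\beta(\epsilon)\rceil\le K(\epsilon)\le\lceil N_{\beta-1}(\epsilon)\rceil\le\lceil N_\beta(\epsilon)\rceil+1.$$

The formula is elementary for $p\ge1$ and involves one integral of a smooth bounded function for $p<1$. The proof is given in Appendix D.

## 4 Extension to the Vector Case

We return to (1), with $\|\cdot\|$ the Euclidean norm. Let $H(\epsilon)$ be the smallest index from which $\|\boldsymbol\delta^{(k)}\|\le\epsilon\|\boldsymbol\delta^{(0)}\|$ always holds.

**Theorem 4.** *Suppose that $\|\boldsymbol q(\boldsymbol\delta)\|\le q\|\boldsymbol\delta\|^{1+p}$ for all $\boldsymbol\delta$, and that $\|\boldsymbol T^k\|_2\le\kappa\rho^k$ for all $k\ge0$, where $q,p>0$ and $0<\rho<1$. Put $|\boldsymbol v|=\sup_{k\ge0}\rho^{-k}\|\boldsymbol T^k\boldsymbol v\|$. If*
$$0<\frac{\kappa q\,|\boldsymbol\delta^{(0)}|^p}{1-\rho}\le\tau<1,$$
*then $H(\epsilon)\le K(\epsilon/\kappa)$ for all $\epsilon\in(0,1)$, where $K$ is the count for (8) with parameters $\rho,\tau,p$.*

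*If $\boldsymbol T$ is symmetric with spectral radius $\rho$, then the maximum of $H(\epsilon)$ over all such residuals, and all $\boldsymbol\delta^{(0)}$ with $q\|\boldsymbol\delta^{(0)}\|^p=\tau(1-\rho)$, equals $K(\epsilon)$.*

The proof is given in Appendix E. For symmetric $\boldsymbol T$, Theorems 1 and 3 thus determine the worst-case count to within one iteration.

If $p=1$ and $\boldsymbol T=\boldsymbol Q\boldsymbol\Lambda\boldsymbol Q^{-1}$ is diagonalizable with spectral radius $\rho$, one may take $\kappa=\|\boldsymbol Q\|_2\|\boldsymbol Q^{-1}\|_2$. Since $|\boldsymbol v|\le\|\boldsymbol Q\|_2\|\boldsymbol Q^{-1}\boldsymbol v\|$, the value of $\tau$ used in [2, Theorem 2] is admissible. By (7), the bound $\lceil N_{\beta_-}(\epsilon/\kappa)\rceil$ then improves on the bound $\overline K_2(\epsilon/\kappa)$ given there.

## 5 Conclusions

One elementary formula gives the iteration count of the quadratic recursion to within one step, over the whole region of convergence and at every accuracy. We found the optimal coefficients for which it is an upper or a lower bound, and showed that no closed form is exact. The same precision holds for residuals of any order, and for the worst case of vector iterations with a symmetric Jacobian. For non-symmetric Jacobians we obtained only an upper bound.

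## Appendix A. Proof of Theorem 1

The proof rests on three lemmas. We work with general $p$ at first, so that they can be reused in Appendix D.

Expanding $t=-\log(1-a)$ in powers of $a=1-e^{-t}$ gives
$$\psi'(t)=\frac{a-(1-a)t}{a^2}=\sum_{n\ge0}\frac{a^n}{(n+1)(n+2)}.\tag{A1}$$
Hence $\psi$ is convex on $(0,\infty)$, with $\frac12<\psi'<1$. Also $\psi(0^+)=1$.

We will use the following consequence of Chebyshev's integral inequality.

> **(C)** Under any non-increasing probability density on $[0,1]$, the mean of $\theta$ is at most $1/2$ and the mean of $\theta^2$ is at most $1/3$.

Let $\epsilon_k=a_k/a_0$. By (8), $\epsilon_{k+1}=\epsilon_ke^{-z(\epsilon_k)}$, so $\epsilon_k$ decreases strictly from $1$ to $0$. For $z\in(0,L)$, define $w$, $J$ and $s$ by
$$w=L-z,\qquad 1-e^{-J}=(1-e^{-pz})(1-e^{-w}),\qquad s=J/z.\tag{A2}$$
If $z=z(\epsilon_k)$, then
$$e^{-z(\epsilon_{k+1})}=\rho+(e^{-z}-\rho)e^{-pz}=e^{-z-J}.$$
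One iteration therefore sends $z$ to $z+J$. From (A2) and the monotonicity of $\psi$,
$$0<J<\min(pz,w),\qquad s=p(1-e^{-w})\frac{\psi(J)}{\psi(pz)}<ph.\tag{A3}$$

Let $\bar\beta(z)$ denote the average of $\beta$ over $[z,z+J]$, and put
$$B(z)=\frac LJ\cdot\frac{\log(1+s)}M-\frac wJ.$$
Substituting in (9), with $z=z(\epsilon_k)$, we obtain
$$N_\beta(\epsilon_{k+1})-N_\beta(\epsilon_k)=\frac zL+\frac{\log(1+s)}M-\frac JL\bar\beta(z)=1+\frac JL\bigl(B(z)-\bar\beta(z)\bigr).\tag{A4}$$
The first lemma reduces the problem to bounding $B$.

**Lemma 1.** *Let $\beta$ be continuous with $\beta\le1/p+1/M$. If $B\ge\bar\beta$ on $(0,L)$, then $K\le\lceil N_\beta\rceil$. If $B\le\bar\beta$ on $(0,L)$, then $K\ge\lceil N_\beta\rceil$.*

The second lemma writes $B$ as an average. Let $\mathbb E$ denote the mean over $\theta\in[0,1]$ with respect to the probability density $ph/\bigl(M(1+ph\theta)\bigr)$.

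**Lemma 2.** *For every $z\in(0,L)$,*
$$B(z)=\mathbb E\Bigl[\frac{\theta+\xi}{1+s\theta}\Bigr],\qquad\text{where }\ \xi=\frac{\psi(L)}{pz}-\frac wJ.$$

The third lemma controls $\xi$.

**Lemma 3.** *Let $u,w>0$, $S=u+w$, $r=e^{-S}$ and $1-e^{-J}=(1-e^{-u})(1-e^{-w})$. Define $\chi$ by $J\psi(S)-uw=\chi J^2$. Then*
$$\frac5{12}<\chi\le\chi_0(S)\triangleq\frac{1-\frac12r(3-r)\psi(S)}{(1-r)^2}<1.$$
*Moreover, $\chi\to\chi_0(S)$ as $u\to0$ with $S$ fixed.*

We now take $p=1$ and deduce the theorem.

**Step 1: the range of $B$.** Lemma 3 with $u=z$ and $S=L$ gives $\xi=\chi s$. By Lemma 2,
$$B(z)=\Gamma(\chi,s),\qquad\Gamma(\chi,s)\triangleq\mathbb E\Bigl[\frac{\theta+\chi s}{1+s\theta}\Bigr].$$
For $s\ge0$, the function $\Gamma$ is non-decreasing in $\chi$. For $\chi\ge1/3$ it is also non-decreasing in $s$, because
$$\partial_s\Gamma=\mathbb E\Bigl[\frac{\chi-\theta^2}{(1+s\theta)^2}\Bigr]\ge0.$$
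Here we applied (C) to the density proportional to $(1+h\theta)^{-1}(1+s\theta)^{-2}$. Write $\chi_0=\chi_0(L)$. Since $0<s<h$ and $5/12<\chi\le\chi_0$,
$$\Gamma(\chi,0)\le B(z)\le\Gamma(\chi_0,h).$$
The left side equals $\mathbb E[\theta]=1/M-1/h=\beta_-$. For the right side, let $P_0=\mathbb E[(1+h\theta)^{-1}]=h/(M(1+h))$. Then
$$\Gamma(\chi_0,h)=\frac{1-P_0}h+\chi_0hP_0=\frac1h-\frac{1-\chi_0h^2}{M(1+h)}=\beta_+.$$
So $\beta_-\le B\le\beta_+$. Also $\beta_+\le\Gamma(1,h)\le1$, since $\theta+h\le1+h\theta$. Lemma 1 now gives (5).

**Step 2: the gap.** The first two inequalities of (6) follow from $0<z(\epsilon)-z(1)<L$. For the third,
$$\beta_+-\beta_-=h\,\mathbb E\Bigl[\frac{\chi_0-\theta^2}{1+h\theta}\Bigr]<h\,\mathbb E\Bigl[\frac{1-\theta^2}{1+h\theta}\Bigr]=2h\,\mathbb E[\theta^2]\le\frac{2h}3.\tag{A5}$$
The second equality is an integration by parts, in which $\theta/(1+h\theta)$ is the antiderivative of $(1+h\theta)^{-2}$. The last step is (C).

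As $h\to0$,
$$\tfrac12\rho(3-\rho)\psi(L)=\Bigl(1-\frac h2-\frac{h^2}2\Bigr)\Bigl(1+\frac h2+\frac{h^2}3+O(h^3)\Bigr)=1-\frac5{12}h^2+O(h^3).$$
Thus $\chi_0\to5/12$, and the first equality in (A5) gives $(\beta_+-\beta_-)/h\to\frac5{12}-\frac13=\frac1{12}$.

**Step 3: optimality.** The "if" statements follow from (5), since $N_\beta$ decreases in $\beta$.

For the converses, we take limits using (A3) and Lemma 3. As $z\to L$, we have $s\to0$, so $B\to\beta_-$. As $z\to0$, we have $s\to h$ and $\chi\to\chi_0$, so $B\to\beta_+$. Note that $z(1)$ takes every value in $(0,L)$ as $\tau$ ranges over $(0,1)$.

If $\beta>\beta_-$, choose $\tau$ with $B(z(1))<\beta$. Since $N_\beta(1)=0$, (A4) gives $N_\beta(\epsilon_1)<1$. By continuity, $N_\beta(\epsilon)<1$ for some $\epsilon<\epsilon_1$, whereas $K(\epsilon)\ge2$.

If $\beta<\beta_+$, choose $\tau$ with $B(z(1))>\beta$. Then $N_\beta(\epsilon_1)>1=K(\epsilon_1)$. This proves Theorem 1. ∎

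### A.1 Proof of Lemma 1

Regard $\epsilon$ as a function of $z=z(\epsilon)$. Then
$$\frac{d\log(1/\epsilon)}{dz}=\frac1{p\,(1-e^{-(L-z)})}>\frac1p.\tag{A6}$$
Since $z<L$, it follows that $L\,dN_\beta/dz>1/p+1/M-\beta\ge0$. Hence $N_\beta$ is strictly decreasing in $\epsilon$, with $N_\beta(1)=0$.

If $B\ge\bar\beta$, summing (A4) gives $N_\beta(\epsilon_k)\ge k$ for all $k$. For $k=\lceil N_\beta(\epsilon)\rceil$ we get $N_\beta(\epsilon_k)\ge N_\beta(\epsilon)$. So $\epsilon_k\le\epsilon$, that is, $K(\epsilon)\le k$.

If $B\le\bar\beta$, then $N_\beta(\epsilon_k)\le k$ for all $k$. For $k=K(\epsilon)$ we get $N_\beta(\epsilon)\le N_\beta(\epsilon_k)\le K(\epsilon)$, and $K(\epsilon)$ is an integer. ∎

### A.2 Proof of Lemma 2

Let $P=\mathbb E[(1+s\theta)^{-1}]$. Integrating the identity
$$\frac{ph}{1+ph\theta}-\frac s{1+s\theta}=\frac{ph-s}{(1+ph\theta)(1+s\theta)}$$
over $[0,1]$ and dividing by $M$ gives
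$$\frac{\log(1+s)}M=1-P+\frac s{ph}P.$$
Insert this into the definition of $B$, and use $L=z+w$ and $J=sz$. The result is
$$B=\frac{1-P}s+P\Bigl(\frac L{phz}-\frac wJ\Bigr).$$
The lemma follows because $(1-P)/s=\mathbb E[\theta/(1+s\theta)]$ and $L/h=\psi(L)$. ∎

### A.3 Proof of Lemma 3

We identify $\chi J^2$ as a Taylor remainder and show that the corresponding second derivative is monotone.

**Step 1: the Taylor remainder.** Fix $S$ and let $m=\frac12e^{-S/2}\in(0,\frac12)$. Define
$$j(v)=-\log\bigl(4m(\cosh v-m)\bigr)\quad(0\le v\le S/2),\qquad g(v)=\frac{\cosh v-m}{\sinh v}\quad(0<v\le S/2).$$
Then $j'=-1/g<0$ for $v>0$. Direct evaluation gives $j(S/2)=0$ and $g(S/2)=1/(1-r)$. Since $e^{-J}=e^{-u}+e^{-w}-e^{-S}$, we also have $J=j(v_0)$ for $v_0=|u-w|/2$.

Define $G$ on $[0,J]$ by $G(j(v))=v^2$. It is continuous on $[0,J]$ and smooth on $[0,J)$, with
$$G'(j(v))=-2vg(v),\qquad G''(j(v))=2C(v),\qquad C\triangleq g\cdot(vg)'.$$
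In particular, $G(0)=S^2/4$, $G'(0)=-\psi(S)$ and $G(J)=S^2/4-uw$. Therefore $\chi J^2=G(J)-G(0)-G'(0)J$, and Taylor's theorem gives
$$\chi=C(v_*)\quad\text{for some }v_*\in(v_0,S/2).\tag{A7}$$

**Step 2: $C$ is non-decreasing on $(0,S/2]$.** Write $y=\cosh v$, so that $my\le(1+r)/4<1$. Since $g'=(my-1)/\sinh^2v$, the function
$$R\triangleq-gg'=\frac{(y-m)(1-my)}{\sinh^3v}$$
is positive. From $C=g^2-vR$ we get $C'=-3R-vR'$. It therefore suffices to show that $R'/R\le-3/v$.

Because $y^2\ge1$,
$$\frac1{y-m}-\frac1y=\frac m{y^2-my}\le\frac m{1-my}.$$
Consequently,
$$\frac{R'}R=\sinh v\Bigl(\frac1{y-m}-\frac m{1-my}\Bigr)-3\coth v\le\tanh v-3\coth v.$$
With $t=2v$, the inequality $\tanh v-3\coth v\le-3/v$ is equivalent to the classical inequality $t(2+\cosh t)\ge3\sinh t$. The latter holds because the difference of its two sides is $\sum_{n\ge2}(2n-2)t^{2n+1}/(2n+1)!$.

**Step 3: the end values.** Near zero, $vg(v)=(1-m)+\frac{2+m}6v^2+O(v^4)$, and this function is analytic. Hence
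$$C(0^+)=\frac{(1-m)(2+m)}3>\frac5{12}.$$
At $v=S/2$, we have $g=1/(1-r)$ and $g'=-r(3-r)/(1-r)^2$. Hence $C(S/2)=\chi_0(S)$.

By (A7) and Step 2, $5/12<\chi\le\chi_0(S)$. If $u\to0$ with $S$ fixed, then $v_0\to S/2$, so $\chi\to\chi_0(S)$.

Finally, put $a=1-r$. The inequality $\chi_0(S)<1$ is equivalent to $(2+a)\psi(S)>2(1+a)$. This follows from $\psi(S)=-\log(1-a)/a>1+a/2$. ∎

## Appendix B. Proof of Corollary 1

(i) The first inequality of (7) is part of (3). Let $F$ be the integral in (3). Changing variables by (A6), with $p=1$, gives
$$F-\frac{\log(1/\epsilon)}L=\int_{z(1)}^{z(\epsilon)}\Bigl(\frac1z-\frac1L\Bigr)\frac{\psi(L-z)}{L-z}\,dz=\int_{z(1)}^{z(\epsilon)}\frac{\psi(L-z)}L\,\frac{dz}z.$$
Since $1/M=\beta_-+\psi(L)/L$, it follows that
$$N_{\beta_-}(\epsilon)-F=\int_{z(1)}^{z(\epsilon)}\Bigl[\Bigl(1-\frac zL\Bigr)\beta_-+\frac zL\,\nu(z)\Bigr]\frac{dz}z.$$
We have $\beta_-=\mathbb E[\theta]\le\frac12<\psi'(L)$, and $\nu(z)\le\psi'(L)$ by convexity. By (A1), the bracket is therefore at most
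$$\psi'(L)\le\frac12+\frac h{6\rho}=\frac1{2\rho}-\frac h{3\rho}.$$
Combining this with $b>1+\frac1{2\rho}\log(z(\epsilon)/z(1))$ and $\lceil N_{\beta_-}\rceil<N_{\beta_-}+1$ proves (7).

(ii) For $\beta\le1$, the function $z\mapsto(\log z)/M-\beta z/L$ increases on $(0,L)$, because $M<1$. So $N_\beta(\epsilon)-\log(1/\epsilon)/L$ increases to $c_\beta-1$ as $\epsilon$ decreases to $0$. The upper bound in (5) then gives $c^\star\le c_{\beta_-}$.

The function $N_{\beta_+}$ is continuous and tends to infinity as $\epsilon\to0$. Hence $\limsup_{\epsilon\to0}\bigl(\lceil N_{\beta_+}\rceil-N_{\beta_+}\bigr)=1$, and the lower bound in (5) gives $c^\star\ge c_{\beta_+}$. The last assertion follows from (6). ∎

## Appendix C. Proof of Theorem 2

Let $\phi(x)=\rho x+h\tau x^2$, so that $\epsilon_{k+1}=\phi(\epsilon_k)$. We use three known results.

1. **Koenigs [7].** There is a convergent real power series $\sigma(x)=x+O(x^2)$ with $\sigma\circ\phi=\rho\sigma$ near $0$.
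2. **Extension of Hardy fields (see [8]).** A Hardy field is a field of germs of real functions at $0^+$ that is closed under differentiation. If it contains $\mathbb R(\epsilon)$, then adjoining the exponential or an antiderivative of one of its elements yields a Hardy field. The usual statement at $+\infty$ transfers by $\epsilon=1/t$.
3. **Di Vizio and Fernandes [10, Theorem 4.2].** Let $\phi$ be a rational map of degree at least two fixing $0$, with $\phi'(0)$ neither zero nor a root of unity. Suppose that a non-zero power series solution of $\sigma\circ\phi=\phi'(0)\sigma$ satisfies a non-trivial algebraic differential equation over $\mathbb C(x)$. Then $(\sigma')^i=A\sigma^j$ for some rational function $A$ and integers $i\ne0$ and $j$.

**Step 1: $\sigma$ satisfies no algebraic differential equation.** This is a case of a theorem of Becker and Bergweiler [9]. We include a short derivation from the third result.

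Suppose that $(\sigma')^i=A\sigma^j$ as above. Then $A\ne0$, and composing with $\phi$ gives the identity of rational functions
$$(A\circ\phi)\,(\phi')^i=\rho^{i-j}A.\tag{C1}$$
So $A$ has the same order at $x\in\mathbb C$ and at $\phi(x)$, unless $x$ is the critical point $x_c=-\rho/(2h\tau)$.

The forward orbit of $x_c$ increases strictly to $0$. Thus $A$ has one common order at the infinitely many points $\phi(x_c),\phi(\phi(x_c)),\dots$, and that order must be zero. By (C1), $A$ has order $i$ at $x_c$. Since $x_c$ is not periodic, a backward orbit of $x_c$ in $\mathbb C$ consists of distinct points. At each of them $A$ has order $i\ne0$, which is impossible for a rational function.

**Step 2: an exact formula would give such an equation.** Suppose that $K=\lceil Y\rceil$ near $0$ for a closed form $Y$. For large $k$, we have $Y(\epsilon_k)\le k$, and $Y(\epsilon)>k$ for all $\epsilon<\epsilon_k$. By continuity, $Y(\epsilon_k)=k$.

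For large $k$ we also have $\sigma(\epsilon_k)=D\rho^k$, with $D$ a constant. Therefore $\sigma-De^{-LY}$ vanishes at $\epsilon_k$ for all large $k$.

The real meromorphic germs at $0$ form a Hardy field that contains $\sigma$. Finitely many applications of the second result extend it to a Hardy field that also contains $e^{-LY}$. A non-zero element of this field is invertible, so it has no zeros near $0^+$. Hence $\sigma=De^{-LY}$ near $0^+$.

Every closed form lies in a differential field of finite transcendence degree over $\mathbb R$, since each exponential or antiderivative raises that degree by at most one. So $\sigma$ and its derivatives are algebraically dependent, first near $0^+$ and then, by analyticity, as power series. This contradicts Step 1. ∎

## Appendix D. Proof of Theorem 3

We keep the notation of Appendix A and put $u=pz$ and $\eta=J/u=s/p\in(0,1)$. Since $\nu(t)$ is the average of $\psi'$ over $[L-t,L]$, the function $\nu$ is non-increasing and takes values in $(\frac12,1)$.

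Write
$$\xi=\frac{\nu(z)}p-\lambda,\qquad\text{where }\ \lambda=\frac wJ-\frac{\psi(w)}u.$$
By (A2), $uw/J=\psi(u)\psi(w)/\psi(J)$. Using $J<w$ and $\psi'>\frac12$, we obtain
$$\lambda=\frac{\psi(w)}{\psi(J)}\cdot\frac{\psi(u)-\psi(J)}u\ge\frac{1-\eta}2.\tag{D1}$$
Lemma 3 and $\psi'<1$ give
$$\lambda=\frac{\psi(w+u)-\psi(w)}u-\chi\eta\le1-\frac5{12}\eta.\tag{D2}$$

Let $P=\mathbb E[(1+s\theta)^{-1}]\in(0,1)$. Let $\bar\theta$ be the mean of $\theta$ under the density proportional to $W(\theta)=(1+ph\theta)^{-1}(1+s\theta)^{-1}$. By (C), $0<\bar\theta\le\frac12$. For every real $\alpha$, Lemma 2 gives
$$B(z)-\alpha=P\bigl[(1-\alpha s)\bar\theta+\xi-\alpha\bigr].\tag{D3}$$

**Case $p\ge1$.** For $\alpha=1/p$, the bracket in (D3) equals $(1-\eta)\bar\theta+(\nu(z)-1)/p-\lambda$. This is at most zero by (D1).

For $\alpha=1/p-1\le0$, the equality in (D2) gives
$$\xi=\chi\eta-\frac{\psi(w+pz)-\psi(w+z)}{pz}\ge-\frac{p-1}p=\alpha,$$
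so the bracket is non-negative. Hence $\beta-1\le B\le\beta$.

**Case $p<1$.** Here $\frac14\le W\le1$. Splitting the integral at $\theta=\frac14$ gives
$$\int_0^1\Bigl(\theta-\frac14\Bigr)W\,d\theta\ge\frac14\cdot\frac9{32}-\frac1{32}>0,$$
so $\bar\theta\ge\frac14$.

Take $\alpha=\nu(z)/p$. The bracket in (D3) becomes $(1-\nu(z)\eta)\bar\theta-\lambda$. By (D1), it is at most $\eta(1-\nu(z))/2$. By (D2), it is at least $\frac14(1-\eta)-1+\frac5{12}\eta\ge-\frac34$. As $0<P<1$,
$$-\frac34\le B(z)-\frac{\nu(z)}p\le\frac\eta2\bigl(1-\nu(z)\bigr).\tag{D4}$$

It remains to replace $\nu(z)$ by its average $\bar\nu(z)$ over $[z,z+J]$. For $t$ in this interval,
$$0\le-\nu'(t)=\frac{\nu(t)-\psi'(L-t)}t\le\frac{\nu(z)-1/2}z.$$
Therefore
$$0\le\frac{\nu(z)-\bar\nu(z)}p\le\frac\eta2\Bigl(\nu(z)-\frac12\Bigr).$$
Adding this to (D4) gives $-\frac34\le B-\bar\nu/p\le\eta/4\le\frac14$. That is, $\bar\beta-1\le B\le\bar\beta$.

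In both cases $\beta\le1/p+1/M$; for $p<1$ this uses $M<\log2$. Lemma 1, applied to $\beta$ and to $\beta-1$, gives the two bounds on $K(\epsilon)$. Finally, $N_{\beta-1}-N_\beta=(z(\epsilon)-z(1))/L<1$. ∎

## Appendix E. Proof of Theorem 4

We follow the comparison argument of [2, Appendix B], with the standard adapted norm in place of diagonalization. By its definition, $|\cdot|$ is a norm with
$$\|\boldsymbol v\|\le|\boldsymbol v|\le\kappa\|\boldsymbol v\|,\qquad|\boldsymbol T\boldsymbol v|\le\rho|\boldsymbol v|.$$
Thus $|\boldsymbol q(\boldsymbol\delta)|\le\kappa q|\boldsymbol\delta|^{1+p}$, and the ratios $e_k=|\boldsymbol\delta^{(k)}|/|\boldsymbol\delta^{(0)}|$ satisfy
$$e_{k+1}\le\rho e_k+h\tau e_k^{1+p},\qquad e_0=1.$$
The sequence $\epsilon_k$ satisfies the same relation with equality, and the right side is increasing in $e_k$. By induction, $e_k\le\epsilon_k$. For $k\ge K(\epsilon/\kappa)$, it follows that
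$$\|\boldsymbol\delta^{(k)}\|\le\epsilon_k|\boldsymbol\delta^{(0)}|\le\kappa\epsilon_k\|\boldsymbol\delta^{(0)}\|\le\epsilon\|\boldsymbol\delta^{(0)}\|.$$

If $\boldsymbol T$ is symmetric with spectral radius $\rho$, then we may take $\kappa=1$, and $|\cdot|=\|\cdot\|$. Hence $H(\epsilon)\le K(\epsilon)$. To attain equality, take the admissible residual $\boldsymbol q(\boldsymbol\delta)=(q/\rho)\|\boldsymbol\delta\|^p\,\boldsymbol T\boldsymbol\delta$, and let $\boldsymbol\delta^{(0)}$ be an eigenvector for an eigenvalue of modulus $\rho$. The iterates stay on the line through $\boldsymbol\delta^{(0)}$, and their norms satisfy (8) exactly. ∎
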